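# Bayesian Networks with Infinite Parent Sets and Infinite Pasts: A Graphical Existence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic model over unknown objects can describe a Bayesian network in which variables have infinitely many parents and chains of ancestors never end. Such a network may have no joint distribution, even if it is acyclic and binary. The standard existence theorems exclude one of these two features. We prove a theorem that allows both, for countable acyclic networks with finite domains and Borel conditional probability distributions (CPDs). Call a variable *dominating* if there is an infinite receding chain from which no finite set of other variables separates it in the undirected skeleton. A joint distribution exists provided that the dominating variables do not form the branch vertices of a subdivided infinite clique, and that their CPDs are *capped sums*, a class that includes quantifiers, noisy-OR, thresholds and all finite tables. All other CPDs may be arbitrarily discontinuous. In particular, every such network on a polytree has a joint distribution, whatever its CPDs. For capped-sum networks we obtain an exact characterization: a graph is the skeleton of a network with no distribution if and only if it contains a subdivided infinite clique.

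## 1 Introduction

A modeler who writes down a Bayesian network (BN) specifies one local distribution at a time, and trusts that the pieces fit together. For finite networks, acyclicity justifies this trust. Languages for unknown objects, such as BLOG (Milch et al., 2004), produce infinite networks. A quantifier over objects can give a variable infinitely many parents, and recursion over time or ancestry can give it an infinite past. Milch et al. ask how one can tell from the structure of a model that it is well-defined, and single out infinite parent sets as an obstacle.

The first requirement of well-definedness is that some distribution satisfy the model. There are two standard ways to prove this. If there is no infinite receding chain, the variables can be generated by recursion (Jaeger, 1998; Wu et al., 2018). If all parent sets and domains are finite, one can take a limit of finite truncations (Pfeffer & Koller, 2000). When both kinds of infinity are present, the recursion has no base case and the limit need not respect the CPDs. The conclusion itself can fail: the paradox of Yablo (1993) is an acyclic binary network with no distribution.

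This paper gives a graphical condition that guarantees a distribution when both kinds of infinity are present. Sec. 2 gives three examples, and Sec. 3 states the theorem and its two main consequences. First, if every variable can be separated from every receding chain by finitely many other variables, then a distribution exists for all Borel CPDs. This covers all polytrees. Second, for capped-sum CPDs, the undirected shape of Yablo's paradox is the only obstruction that a skeleton can contain.

Sec. 4 shows how to cut a network into a core and independent branches. Sec. 5 constructs the distribution. We assign ordinal ranks to partial solutions and show that every countable rank is attained. The difficulty is at limit ordinals, where we need convergence in total variation on infinitely many variables at once. We obtain it by combining a Ramsey theorem with randomization.

Our results concern countable acyclic networks whose variables have finitely many values. They establish existence, not uniqueness. Uniqueness already fails for a single receding chain in which each variable copies its parent. We do not know whether the restriction on the CPDs of dominating variables can be removed.

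## 2 Example Networks

### 2.1 A tree of reports

**Example 1.** *Each report cites an infinite list of earlier reports, and no report is cited twice. Thus there is a binary variable $X_s$ for each finite sequence $s$ of natural numbers, with parents $X_{s0},X_{s1},\dots$. Let $q$ be the upper limiting frequency of ones among these parents. Then $X_s=1$ with probability $q/2$ if $q>0$, and with probability $1$ if $q=0$.*

Suppose we truncate this network by setting all variables at depth $d$ to zero. The variables at depth $d-1$ are then ones, and each further step toward the root halves the probability. As $d\to\infty$, these distributions converge to the all-zero world, which violates every CPD.

Nevertheless, a distribution exists. Put $j(\varnothing)=0$, and let $j(si)=i$ if $j(s)=0$ and $j(si)=j(s)-1$ otherwise. Independent variables with $P(X_s=1)=2^{-j(s)}$ satisfy all the CPDs. Our theorem shows that a distribution exists on this tree even if every report has its own arbitrary Borel CPD.

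### 2.2 Yablo's network

**Example 2.** *For each natural number $i$, let $X_i=1$ if and only if $X_j=0$ for all $j>i$.*

If $X_i=1$, then all later variables are zero, which forces $X_{i+1}=1$, a contradiction. So all variables are zero, which forces $X_0=1$. No distribution satisfies these deterministic CPDs.

### 2.3 Tracks with an infinite past

**Example 3.** *Each aircraft has a finite-valued state at times $0,-1,-2,\dots$, and an alarm that is a noisy-OR over its whole history. Its state at time $t$ depends on its state at time $t-1$ and on the alarm of a further aircraft, distinct for each aircraft and time. The further aircraft are modeled in the same way.*

Here no finite set of other variables separates an alarm from the receding chain of its own aircraft, and such alarms are nested without end. However, any two alarms are separated by a single variable. This will be enough to guarantee a distribution.

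## 3 Consistent Distributions

### 3.1 Networks

A *network* consists of an acyclic directed graph on a countable set $V$, a finite nonempty domain $D_v$ for each $v\in V$, and a CPD $p_v(\cdot\mid x_{\mathrm{Pa}(v)})$ that is a Borel function of the parents' values. We write $\mathrm{An}(v)$ for the proper ancestors of $v$, and $\mathrm{nd}(v)$ for the variables other than $v$ and its descendants. The *skeleton* is the underlying undirected graph. A *polytree* is a network whose skeleton has no cycles.

**Definition 1.** *A distribution $P$ on $\prod_v D_v$ is* consistent *with a network if, for every $v$ and $a\in D_v$,*
$$P(X_v=a\mid X_{\mathrm{nd}(v)})=p_v(a\mid X_{\mathrm{Pa}(v)})\quad\text{almost surely.}$$

**Definition 2.** *A* receding chain *is an infinite directed path $v_0\leftarrow v_1\leftarrow\cdots$. A variable $v$* dominates *a receding chain $R$ if, for every finite $S\subseteq V\setminus\{v\}$, some path in the skeleton joins $v$ to $R\setminus\{v\}$ and avoids $S$. A variable is* dominating *if it dominates some receding chain.*

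A *subdivided infinite clique* consists of infinitely many *branch vertices*, with a path between each pair of them. The interiors of these paths are disjoint from each other and from the branch vertices.

**Definition 3.** *A CPD is a* capped sum *if it has the following form for some integers $b,r\ge1$. Each parent $w$ independently contributes a random vector $Z_w\in\{0,\dots,b\}^r$, whose distribution depends only on $w$ and its value. The distribution of the child depends only on the coordinatewise minimum $\min(b,\sum_w Z_w)$.*

Existential and universal tests over the parents are capped sums. So are noisy-OR, noisy-AND, noisy-max, and "at least $b$ parents are true." Every CPD with finitely many parents is a capped sum, with one coordinate for each parent and value. The integers $b,r$ may vary between variables.

### 3.2 The existence theorem

**Theorem 1.** *Consider a countable acyclic network with finite domains and Borel CPDs. Suppose that:*

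*(a) the skeleton contains no subdivided infinite clique all of whose branch vertices are dominating; and*

*(b) every dominating variable has a capped-sum CPD.*

*Then the network has a consistent distribution.*

Example 2 shows that (a) cannot be dropped. Finite domains are also needed, since the equations $X_i=X_{i+1}+1$ have no solution in natural numbers.

**Corollary 1.** *Every network with no dominating variable has a consistent distribution. In particular, every polytree has one.*

*Proof.* Both conditions are vacuous. In a polytree, all paths from $v$ to a sufficiently remote tail of a given chain pass through one neighbor of $v$. Deleting that neighbor and the finitely many remaining chain vertices other than $v$ separates $v$ from the chain. □

**Corollary 2.** *For a countable undirected graph $\Gamma$, the following are equivalent:*

1. *every network with skeleton $\Gamma$ and capped-sum CPDs has a consistent distribution;*
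2. *$\Gamma$ contains no subdivided infinite clique.*

*Proof.* Theorem 1 shows that (2) implies (1). Conversely, take a subdivided clique with branch vertices $v_0,v_1,\dots$. For $j>i$, direct the path between $v_j$ and $v_i$ toward $v_i$. Extend the resulting partial order to a linear order on all vertices, and use it to direct the remaining edges.

Let each interior vertex of a path copy its predecessor on that path. Let $v_i$ be one exactly when all its predecessors on these paths are zero. Make every other variable constant. These CPDs are capped sums, and they impose the equations of Example 2. □

Condition (2) holds, for instance, whenever the finite subgraphs of $\Gamma$ are planar, have bounded treewidth, or exclude some fixed finite minor.

## 4 Decomposing a Network

For the rest of the proof, fix a network satisfying (a) and (b). We may assume that $V=\mathbb N$. The words *earlier* and *later* refer to this numbering, which need not be related to the directions of the edges.

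### 4.1 Filling in the skeleton

Call $v<w$ *neighbors* if the skeleton has a path between them whose interior vertices are all later than $w$. Adjacency will now refer to this filled graph, which contains the skeleton. Let $N(v)$ be the set of neighbors of $v$, and let $N(F)=\bigcup_{v\in F}N(v)$. The *bag* $B(w)$ consists of $w$ and its earlier neighbors. Each bag is a finite clique, because paths from two earlier neighbors to $w$ can be concatenated.

A *descending sequence* is an infinite sequence $c_0,c_1,\dots$ with $c_{i+1}\in\mathrm{An}(c_i)$. A set is *well-founded* if it contains no descending sequence. Call $v$ *light* if $N(v)$ is well-founded, and *heavy* otherwise.

**Lemma 1.** *Heavy variables are dominating. Moreover, there is no infinite sequence of pairwise disjoint finite sets $F_0,F_1,\dots$ such that every intersection $N(F_0)\cap\dots\cap N(F_n)$ contains a descending sequence.*

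*Proof.* A descending sequence in $N(v)$ lies on a receding chain. Given a finite set $S$ not containing $v$, choose a member $c$ of the sequence later than $v$ and all of $S$. The path witnessing $c\in N(v)$ avoids $S$. So $v$ is dominating.

Suppose the sets $F_i$ exist. For each $n$, the pigeonhole principle gives $u_0\in F_0,\dots,u_n\in F_n$ with infinitely many common neighbors in one descending sequence. These $u_i$ are heavy. They also lie in a common bag, so they form a clique. König's lemma now gives an infinite clique of heavy variables.

Any two members of this clique are joined in the skeleton by paths with arbitrarily late interiors, obtained by passing through a late third member. We can therefore repeatedly choose an unused member and join it to those already chosen, using paths whose interiors avoid all vertices used so far. This builds a subdivided clique that contradicts (a). □

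Let $A\subseteq C\subseteq V$. We say that $A$ is *closed in $C$* if $B(a)\cap C\subseteq A$ for every $a\in A$. The connected components of $C\setminus A$ are then called *branches*. The *port* $S_K$ of a branch $K$ is $N(K)\cap A$.

**Lemma 2.** *Every port $S_K$ is a finite clique whose members are earlier than all members of $K$.*

*Proof.* Let $a\in S_K$ and $c=\min K$. Take a shortest path from $a$ to $c$ whose vertices after $a$ lie in $K$. Its latest vertex is not interior, since the two neighbors of that vertex on the path would be adjacent. It is not $a$, since $A$ is closed. So it is $c$. Hence the path is a single edge and $a\in B(c)\setminus\{c\}$. □

### 4.2 Systems

When a branch is removed, the variables in its port are left with correlated random inputs. The induction therefore needs a class of models somewhat larger than networks. Write $J(v)=N(v)\cap\mathrm{An}(v)$, so that $\mathrm{Pa}(v)\subseteq J(v)$.

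**Definition 4.** *A* system *on $C\subseteq V$ consists of:*

- *a finite nonempty domain $D_v$ for each $v\in C$;*
- *independent noise vectors $U_w=(U_{wv})_{v\in B(w)}$, for $w\in C$, whose coordinates lie in compact metric spaces and may be dependent within a vector;*
- *a Borel rule $f_v(x_{J(v)\cap C},\xi_v)\in D_v$ for each $v\in C$, where $\xi_v=(U_{wv}:w\in C,\ v\in B(w))$ is the* view *of $v$.*

*The rule of each heavy variable must have the form*
$$f_v=g_v\Big(\min\Big(b,\sum_{w\in C:\ v\in B(w)}\varphi_{vw}\big(x_{B(w)\cap \mathrm{An}(v)\cap C},\,U_{wv}\big)\Big),\ U_{vv}\Big),\tag{1}$$
*where $g_v$ and the $\varphi_{vw}$ are Borel, and the $\varphi_{vw}$ take values in $\{0,\dots,b\}^r$ for some $b,r$ depending on $v$.*

For $E\subseteq C$, let $\mathrm{nd}_C(E)$ consist of the members of $C$ that are not in $E$ and have no ancestor in $E$.

**Definition 5.** *A joint law of $(U,X)$ is* admissible *if $U$ has its prescribed law and, for every finite $E\subseteq C$, the conditional law of $X_{\mathrm{nd}_C(E)}$ given $U$ is almost surely a function of $(\xi_v)_{v\in C\setminus E}$. A* solution *is an admissible law under which every equation $X_v=f_v(X_{J(v)\cap C},\xi_v)$ holds almost surely. A set is* solvable *if every system on every subset of it has a solution.*

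**Lemma 3.** *(i) The admissible laws of a system form a weakly compact set that is closed under mixtures. (ii) Well-founded sets are solvable. (iii) If $V$ is solvable, the network has a consistent distribution.*

*Proof.* (i) The condition for $E$ says that $\mathbb E[g(X_{\mathrm{nd}_C(E)})h(U)]=0$ whenever $g$ is continuous and $h$ is bounded and Borel with conditional mean zero given the views outside $E$. These constraints are linear. They survive weak limits because the law of $U$ is fixed, so $h$ can be approximated in $L^1$ by continuous functions.

(ii) Solve the equations by well-founded recursion. Each $X_v$ is a Borel function of the views of $v$ and its ancestors, so the resulting law is admissible.

(iii) Represent the network as a system whose noise coordinates are all independent. A light variable samples its CPD using a uniform $U_{vv}$. A heavy variable has a capped-sum CPD by Lemma 1 and (b). It uses $U_{wv}$ for the contribution of a later parent $w$, and a finite tuple $U_{vv}$ of uniform variables for the earlier parents and the final draw. This rule has form (1).

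For each fixed $x$, the value $f_v(x,\xi_v)$ has law $p_v(\cdot\mid x)$. The views are independent, so admissibility for $E=\{v\}$ makes $\xi_v$ independent of $X_{\mathrm{nd}(v)}$. Thus the $X$-marginal of a solution is consistent. □

### 4.3 Cores and branches

Fix a system on $C$ and a set $A$ closed in $C$. We define a system on each branch and a system on $A$.

**Branch systems.** A branch $K$ may depend on its port, so we solve it for all port values at once. The new variable $Y_c$, for $c\in K$, is a function from assignments on $S_K\cap\mathrm{An}(c)$ to $D_c$. Its domain is finite. Given an assignment $\sigma$ on $S_K$, let $Y[\sigma]$ agree with $\sigma$ on $S_K$ and give each $c\in K$ the value $Y_c(\sigma|_{\mathrm{An}(c)})$. The rule for $Y_c$ returns the function
$$\sigma\longmapsto f_c(Y[\sigma],\xi_c).$$
This depends only on $\sigma|_{\mathrm{An}(c)}$, on $Y_{J(c)\cap K}$ and on $\xi_c$. The noise is $U_K=(U_w)_{w\in K}$. Views are unchanged, because every later neighbor of $c$ in $C$ lies in $K$. Form (1) is preserved by concatenating the vectors for the finitely many $\sigma$.

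**Messages.** For $a\in S_K$, let $M_{Ka}$ record what $a$ needs from $K$.

- If $a$ is light, $M_{Ka}$ consists of $Y_{J(a)\cap K}$ and the coordinates of $\xi_a$ that belong to $U_K$.
- If $a$ is heavy, $M_{Ka}$ is a table. For each assignment $\sigma$ on $S_K\cap\mathrm{An}(a)$, it gives the capped sum of the terms of (1) with $w\in K$, evaluated at $Y[\sigma]$. There are finitely many possible tables.

In both cases $M_{Ka}$ is a Borel function of $\xi_a$ and $Y_{J(a)\cap K}$. The *message* of $K$ is $M_K=(U_K,(M_{Ka})_{a\in S_K})$.

**The core system.** Suppose the messages are independent of each other and of $U_A$, with specified laws. For each nonempty port, append $M_{Ka}$ to the noise coordinate $U_{wa}$, where $w=\max S_K$. This is possible because $S_K\subseteq B(w)$. Call the enlarged noise $U'$.

The core rule for $a\in A$ evaluates $f_a$ with each branch set to $Y[x_{S_K}]$. It can be computed from the enlarged view of $a$ and from $x_{J(a)\cap A}$, since ports are cliques. For heavy $a$, the table from $K$ is added to the term of (1) indexed by $\max S_K$, and that term is capped at $b$. Thus we have a system on $A$. Its rules do not depend on the laws of the messages.

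**Reassembly.** Let $\pi=(\pi_K)$ be a tuple of admissible laws for the branch systems, and let $Q$ be a Borel probability kernel from $U'$ to $X_A$. Say that $Q$ *fits* $\pi$ if it yields a solution of the core system when the messages have the laws given by $\pi$. The *composite* $\pi*Q$ is the law obtained as follows. Sample $U_A$ and the pairs $(U_K,Y_K)\sim\pi_K$ independently. Then sample $X_A$ from $Q$, and set each branch to $Y[X_{S_K}]$.

If $A$ is well-founded, the recursion in Lemma 3(ii) gives one deterministic kernel that fits every $\pi$.

**Lemma 4.** *If $Q$ fits $\pi$, then $\pi*Q$ is admissible and satisfies the equations on $A$. It satisfies the equation at $c\in K$ whenever $\pi_K$ satisfies the branch equation at $c$.*

*Proof.* The claims about equations follow by substitution. For admissibility, fix a finite $E\subseteq C$. Let $E'$ consist of $E\cap A$, together with those variables outside $\mathrm{nd}_C(E)$ that lie in the port of a branch meeting $E$. Then $E'$ is finite and $A\cap\mathrm{nd}_C(E)\subseteq\mathrm{nd}_A(E')$. Put
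$$Z=\big(Y_{\mathrm{nd}_K(E\cap K)}\big)_K.$$

Consider $a\in A\setminus E'$ and a branch $K$ with $a\in S_K$. If $K$ misses $E$, then $Z$ includes all of $Y_K$. Otherwise $a\in\mathrm{nd}_C(E)$, so $Z$ includes $Y_c$ for every ancestor $c\in K$ of $a$. Hence the enlarged view of $a$ is a function of $\xi_a$ and $Z$.

By admissibility in the core, the conditional law of $X_{A\cap\mathrm{nd}_C(E)}$ given $(U,Y)$ depends only on $Z$ and the views outside $E$. The rest of $X_{\mathrm{nd}_C(E)}$ is a function of these core values and $Z$. Finally, the branches are independent and admissible, so the conditional law of $Z$ given $U$ depends only on the views outside $E$. Integrating over $Z$ proves the claim. □

## 5 Constructing a Solution

Most of this section is devoted to the following induction step.

**Proposition 1.** *Let $C_0\subseteq V$. If $(C_0\cap N(F))\setminus F$ is solvable for every finite $F\subseteq C_0$, then $C_0$ is solvable.*

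Fix such a $C_0$, which we may assume infinite. Until the end of Sec. 5.3, all systems are on subsets of $C_0$.

We use four standard results. The first three are Theorems 18.1, 19.11 and 31.1 of Kechris (1995). We write $[M]^\infty$ for the set of infinite subsets of $M$.

- **Jankov–von Neumann.** An analytic subset of a product of Polish spaces has a universally measurable selector on its projection.
- **Galvin–Prikry.** If $M\subseteq\mathbb N$ is infinite, every finite Borel coloring of $[M]^\infty$ is constant on $[M']^\infty$ for some infinite $M'\subseteq M$.
- **Boundedness.** A well-founded analytic relation on a Polish space has countable rank.
- **Mazur.** A weak limit of a sequence in a Banach space lies in the norm-closed convex hull of every tail of the sequence.

We write $\|\cdot\|$ for the total variation norm. It is weakly lower semicontinuous and does not increase under probability kernels. For countable products of probability laws,
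$$\Big\|\bigotimes_j\mu_j-\bigotimes_j\nu_j\Big\|\le\sum_j\|\mu_j-\nu_j\|.\tag{2}$$

### 5.1 Ranks of partial solutions

Let $V_n$ consist of the first $n$ members of $C_0$, and let $W_n=V_n\cup N(V_n)$. For a system on $C$, let $d_n(\mu,\nu)$ be the total variation distance between the laws of $(U,X_{C\cap W_n})$ under $\mu$ and $\nu$. The equations on $C\cap V_n$ involve only these coordinates. They are therefore preserved by $d_n$-limits, however discontinuous the rules may be.

**Definition 6.** *For a given system, let $R_n^0$ be the set of admissible laws satisfying the equations on $C\cap V_n$. For a countable ordinal $\alpha$, let $R_n^\alpha$ consist of those $\mu\in R_n^0$ such that, for every $\beta<\alpha$ and $\varepsilon>0$, some $\nu\in R_{n+1}^\beta$ has $d_n(\mu,\nu)<\varepsilon$.*

We call such a $\nu$ a *witness*. The sets $R_n^\alpha$ decrease as $\alpha$ increases. Taking $\nu=\mu$ shows that
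$$R_{n+1}^\alpha\subseteq R_n^{\alpha+1}.\tag{3}$$

**Lemma 5.** *Each $R_n^\alpha$ is analytic. If $z\mapsto\mu_z$ is a Borel map on a Polish space and $\mu_z\in R_n^\alpha$ for $q$-almost every $z$, where $q$ is a probability law, then $\int\mu_z\,dq(z)\in R_n^\alpha$.*

*Proof.* The set $R_n^0$ is Borel and closed under mixtures, and $d_n$ is Borel. Analyticity follows by induction, using projections and countable intersections.

For mixtures, we again use induction. Given $\beta<\alpha$ and $\varepsilon>0$, Jankov–von Neumann selects witnesses $\nu_z\in R_{n+1}^\beta$ with $d_n(\mu_z,\nu_z)<\varepsilon/2$. The selection agrees almost everywhere with a Borel map. Its mixture belongs to $R_{n+1}^\beta$ and is the required witness. □

**Lemma 6.** *If $R_0^\alpha$ is nonempty for every countable $\alpha$, the system has a solution.*

*Proof.* Write $(n+1,\nu)\prec(n,\mu)$ if $\mu\in R_n^0$, $\nu\in R_{n+1}^0$ and $d_n(\mu,\nu)<2^{-n}$. This relation is Borel. If it were well-founded, induction would give $(n,\mu)$ rank at least $\alpha$ whenever $\mu\in R_n^\alpha$, contradicting boundedness.

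So there are laws $\mu_n\in R_n^0$, for all large $n$, with $d_n(\mu_n,\mu_{n+1})<2^{-n}$. Let $\mu$ be a weak cluster point, which is admissible by Lemma 3. Lower semicontinuity gives $d_k(\mu_n,\mu)\le2^{1-n}$ for all large $n\ge k$. Thus $\mu$ satisfies the equations on $C\cap V_k$ for every $k$. □

We next show that reassembly preserves rank. Let $A$ be closed in $C$. For each branch choose $n_K$ with $S_K\subseteq V_{n_K}$, and write $n\vee n_K$ for the maximum. The message $M_K$ is a function of $(U_K,Y_{K\cap W_{n_K}})$. So (2) gives, for any fixed $Q$,
$$d_n(\pi*Q,\pi'*Q)\le\sum_K d_{n\vee n_K}(\pi_K,\pi'_K).\tag{4}$$

Say that $\pi$ has *grade* $(n,\alpha)$ if $\pi_K\in R^\alpha_{n\vee n_K}$ in every branch system. A set $\Pi$ of tuples is *$\lambda$-saturated* if the following holds whenever $\pi\in\Pi$ has grade $(n,\alpha)$, $\beta<\alpha<\lambda$ and $\varepsilon>0$. Some $\pi'\in\Pi$ has grade $(n+1,\beta)$ and makes the right side of (4) less than $\varepsilon$.

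The set of all tuples is $\lambda$-saturated. Indeed, keep $\pi_K$ if $n<n_K$, and in the other branches choose witnesses whose errors sum to less than $\varepsilon$.

**Lemma 7.** *Suppose $\Pi$ is $\lambda$-saturated and $Q$ fits every member of $\Pi$. If $\pi\in\Pi$ has grade $(n,\alpha)$ with $\alpha<\lambda$, then $\pi*Q\in R_n^\alpha$.*

*Proof.* Lemma 4 places $\pi*Q$ in $R_n^0$. By induction on $\alpha$ and (4), the tuples supplied by saturation have composites that serve as witnesses. □

### 5.2 Stabilizing a well-founded core

Fix a countable limit ordinal $\lambda$ and an increasing sequence $\alpha_0<\alpha_1<\cdots$ with supremum $\lambda$. For Lemmas 9 and 10 we assume:

$(*)$ For every system, every $n$ and every $\alpha<\lambda$, the set $R_n^\alpha$ is nonempty.

We can thus give each branch a partial solution of high rank. Raising these ranks may change infinitely many core variables, however. We need a way to raise them that leaves the law of the core almost unchanged.

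**Lemma 8.** *Let $G$ be a Borel map from $[\mathbb N]^\infty$ to a compact metric space. There is an infinite $M$ such that the restriction of $G$ to $[M]^\infty$ extends continuously to all subsets of $M$, with the product topology.*

*Proof.* Construct infinite sets $M_i$ with $m_i=\min M_i$ and $M_{i+1}\subseteq M_i\setminus\{m_i\}$. By finitely many applications of Galvin–Prikry, we can arrange that $\{G(s\cup H):H\in[M_i]^\infty\}$ has diameter at most $2^{-i}$ for every $s\subseteq\{m_0,\dots,m_{i-1}\}$. Put $M=\{m_0,m_1,\dots\}$. Then $G$ is uniformly continuous on $[M]^\infty$, which is dense in the power set of $M$. □

**Lemma 9.** *Assume $(*)$. Consider a system on $C$, a well-founded set $A$ closed in $C$, a finite-valued Borel function $T$ of $(U,X)$, and an index $n$. There is a law $\nu$ with the following property. For every $\alpha<\lambda$ and $\varepsilon>0$, some member of $R_n^\alpha$ gives $(U,X_A,T)$ a law within $\varepsilon$ of $\nu$ in total variation.*

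*Proof.* List the branches as $K_0,K_1,\dots$, padding the list with empty branches if necessary. By $(*)$, choose $\pi_j^h\in R^{\alpha_h}_{n\vee n_{K_j}}$ in the $j$th branch system, for all $j,h$. For a sequence $H=(h_0,h_1,\dots)$, let $\mu^H$ be the composite of $(\pi_j^{h_j})_j$ with the deterministic kernel on $A$. Let $\nu^H$ be the law of $(U,X_A,T)$ under $\mu^H$. Both depend on $H$ in a Borel way. By Lemma 7,
$$\mu^H\in R_n^{\alpha_{\min H}}.\tag{5}$$

We first bound the effect of finitely many branches. Fix $m$, and let $S$ be the union of the first $m$ ports. For each assignment $\sigma$ on this finite set, compute $X_A^\sigma$ by the core recursion with $S$ clamped to $\sigma$. This computation uses no message from the first $m$ branches. Their noise has a fixed law, independent of the other branches and of $U_A$. Hence the law of $(U,X_A^\sigma)$ depends only on $h_m,h_{m+1},\dots$.

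Sum these laws over $\sigma$, and take the product with counting measure on the range of $T$. Call the resulting finite measure $\kappa_m(h_m,h_{m+1},\dots)$. Since $X_A=X_A^\sigma$ when $\sigma=X_S$,
$$\nu^H\le\kappa_m(h_m,h_{m+1},\dots).\tag{6}$$

Identify infinite sets with their increasing enumerations, and apply Lemma 8 to
$$H\longmapsto\big(\nu^H,\kappa_0(H),\kappa_1(H),\dots\big).$$
Each coordinate has fixed total mass, so the target is compact and metrizable in the product of the weak topologies. We obtain an infinite $M$ and continuous extensions. These define laws $\nu^s$ for finite $s\subseteq M$, and measures $\kappa_m(\varnothing)$. Apply (6) to $s\cup H$ with $H\subseteq M$, and let $\min H\to\infty$. This gives
$$\nu^s\le\kappa_{|s|}(\varnothing).\tag{7}$$
We will show that $\nu=\nu^\varnothing$ has the required property.

Fix $s$. As $h\to\infty$ in $M$, the laws $\nu^{s\cup\{h\}}$ converge weakly to $\nu^s$. By (7), their densities with respect to the single measure $\kappa=\kappa_{|s|+1}(\varnothing)$ are bounded by one. Continuous functions are dense in $L^2(\kappa)$, so the densities converge weakly in $L^2(\kappa)$. By Mazur's theorem, convex combinations from any tail converge in $L^2(\kappa)$, and hence in total variation.

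Now fix $\ell$ with $\alpha_\ell\ge\alpha$. For each $s$, choose a finitely supported distribution $q_s$ on the members of $M$ greater than $\ell$ and all of $s$, such that
$$\Big\|\sum_h q_s(h)\,\nu^{s\cup\{h\}}-\nu^s\Big\|<\varepsilon\,2^{-|s|-2}.$$
Generate a random infinite set $H\subseteq M$ one element at a time, using $q_s$ when the elements chosen so far form $s$. Let $H_m$ consist of its first $m$ elements. Summing the errors gives
$$\|\mathbb E\,\nu^{H_m}-\nu^\varnothing\|\le\varepsilon/2\quad\text{for all }m.$$
By continuity, $\nu^{H_m}\to\nu^H$ weakly for every $H$. Bounded convergence and lower semicontinuity give $\|\mathbb E\,\nu^H-\nu^\varnothing\|\le\varepsilon/2$.

Finally, $\mathbb E\,\nu^H$ is the law of $(U,X_A,T)$ under the mixture $\mathbb E\,\mu^H$. This mixture belongs to $R_n^\alpha$ by (5) and Lemma 5. □

### 5.3 Stabilizing a core with receding chains

A general core cannot be computed by recursion. Instead, we stabilize its incoming messages, and then solve it once for all the message laws that we will need.

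**Lemma 10.** *Assume $(*)$. Then $R_n^\lambda$ is nonempty for every system and every $n$.*

*Proof.* Let the system be on $C$, and put $A=C\cap W_n$. This set is closed in $C$. For members of $V_n$ this is immediate. For any other $w\in A$, the clique $B(w)$ contains a member of $V_n$, so $B(w)\subseteq W_n$.

Every system on $A$ has a solution. To see this, cut it at the finite closed set $A\cap V_n$. Its branches lie in $(C_0\cap N(V_n))\setminus V_n$, so the branch systems have solutions by the hypothesis of Proposition 1. The finite core is well-founded, and Lemma 4 reassembles these solutions.

Return to the system on $C$, and list the branches outside $A$ as $K_0,K_1,\dots$. The list may be finite. For a branch $K$, let $A_K$ consist of its vertices adjacent to a light member of $S_K$. This is a finite union of well-founded sets, so it is well-founded. It is closed in $K$, since port variables are earlier than all of $K$ and bags are cliques.

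Let $T_K$ collect the tables that $K$ sends to heavy variables. It takes finitely many values, and $M_K$ is a function of $(U_K,Y_{A_K},T_K)$. We can therefore apply Lemma 9 to each branch system. It supplies a law $\nu_j$ for $M_{K_j}$, and laws
$$\pi_j^m\in R^{\alpha_m}_{n\vee n_{K_j}}\quad\text{with}\quad\|\widehat{\pi_j^m}-\nu_j\|\le2^{-m-j}.\tag{8}$$
Here a hat denotes the induced law of the message.

Enlarge $\{\pi_j^m:m\in\mathbb N\}$ to a countable set $\mathcal F_j$ closed under choosing witnesses. That is, whenever a member belongs to $R_k^\alpha$ with $\alpha<\lambda$, include one witness for each $\beta<\alpha$ and each positive rational error. Repeat this countably many times. Let $\Pi$ consist of the tuples $\pi\in\prod_j\mathcal F_j$ with
$$\sum_j\|\widehat{\pi_j}-\nu_j\|<\infty.$$
Replacing laws by witnesses with summable errors preserves this condition, since $d_{k\vee n_K}$ bounds the change in the law of $M_K$. So $\Pi$ is $\lambda$-saturated. By (8), it contains each tuple $\pi^m=(\pi_j^m)_j$.

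Let $\eta_j$ be a mixture of all the message laws from $\mathcal F_j$, with positive weights, and put
$$\bar\nu_j=(1-2^{-j-1})\nu_j+2^{-j-1}\eta_j.$$
For $\pi\in\Pi$, each $\widehat{\pi_j}$ is absolutely continuous with respect to $\bar\nu_j$, and their distances are summable. By (2), $\bigotimes_j\widehat{\pi_j}$ is the total variation limit of products obtained by replacing finitely many factors of $\bigotimes_j\bar\nu_j$. Hence it is absolutely continuous with respect to $\bigotimes_j\bar\nu_j$.

Solve the core system with message laws $\bar\nu_j$, and let $Q$ be the conditional law of $X_A$ given $U'$. The equations and admissibility are almost-sure properties of this kernel. By absolute continuity, $Q$ fits every $\pi\in\Pi$. Lemma 7 now gives
$$\mu^m:=\pi^m*Q\in R_n^{\alpha_m}.$$

Under these laws, $(U,X_A)$ is obtained from $U_A$ and the messages by one fixed kernel. So (2) and (8) show that $(\mu^m)$ is Cauchy for $d_n$. Any weak cluster point $\mu$ is admissible and has $d_n(\mu^m,\mu)\to0$. In particular, $\mu\in R_n^0$. Given $\beta<\lambda$ and $\varepsilon>0$, take $m$ with $\alpha_m>\beta$ and $d_n(\mu^m,\mu)<\varepsilon/2$. A witness for $\mu^m$ with error $\varepsilon/2$ is a witness for $\mu$. Thus $\mu\in R_n^\lambda$. □

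*Proof of Proposition 1.* We show by induction on countable $\alpha$ that $R_n^\alpha$ is nonempty for all systems and all $n$. For $\alpha=0$, set the variables outside $V_n$ to constants and solve the finitely many remaining equations in ancestral order. The resulting law is admissible, as in Lemma 3(ii). Successor steps follow from (3), and limit steps from Lemma 10. Lemma 6 then gives a solution of every system. □

### 5.4 Completing the proof

*Proof of Theorem 1.* Suppose $V$ is not solvable. Starting with $C_0=V$, Proposition 1 repeatedly supplies a finite set $F_i\subseteq C_i$ such that
$$C_{i+1}=(C_i\cap N(F_i))\setminus F_i$$
is not solvable. The sets $F_i$ are pairwise disjoint. By Lemma 3(ii), each $C_{i+1}$ contains a descending sequence, and it lies in $N(F_0)\cap\dots\cap N(F_i)$. This contradicts Lemma 1. Hence $V$ is solvable, and Lemma 3(iii) gives a consistent distribution. □

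## 6 Related Work

Kersting and De Raedt (2001) obtain unique distributions when every variable has finitely many ancestors. Contingent Bayesian networks (Milch et al., 2005) require the corresponding finiteness only along edges that can be active together. Jaeger (1998) and Wu et al. (2018) allow infinite parent sets under well-foundedness assumptions. Pfeffer and Koller (2000) allow receding chains when parent sets are finite, and Singla and Domingos (2007) give an analogous result for locally finite Markov logic networks. Theorem 1 allows infinite parent sets and receding chains to be nested without end. It does not subsume all of this work, which also covers continuous values, contingent cycles, and finite parent sets on arbitrary skeletons.

The deterministic case is studied in the theory of semantic paradoxes. Rabern et al. (2013) call a directed graph *dangerous* if it supports Boolean equations with no solution. Beringer and Schindler (2017) and Walicki (2019) formulated conjectures relating such failures to directed versions of Yablo's graph. Recent positive results cover graphs with countably many ends (Dyrkolbotn & Walicki, 2026; *A note on dangerous digraphs*, 2026). Our theorem places no bound on the number of ends; Example 1 has continuum many. It also requires more than solving the equations for each value of the noise. Such a choice of solutions can make a variable's parents depend on its own noise, and so violate its CPD.

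Several tools in the proof are borrowed. The filled graph is the elimination graph of Rose et al. (1976), and the connection between tree structure and excluded infinite cliques is developed by Robertson et al. (1992). The branch variables are response functions in the sense of Balke and Pearl (1994). Passing to a limit with summable errors, as in Lemma 6, is the Mittag-Leffler argument for inverse limits. Lemma 8 is a standard consequence of the Galvin–Prikry theorem.

## 7 Conclusions

Infinite parent sets and infinite pasts can be combined under a condition that is largely graphical. For countable acyclic networks with finite domains, arbitrary Borel CPDs admit a joint distribution when no receding chain is dominated. For capped-sum CPDs, the skeletons that always admit a distribution are exactly those with no subdivided infinite clique.

We have not proved the latter characterization for arbitrary Borel CPDs. The capped-sum assumption makes the tables $T_K$ in Lemma 10 finite-valued, and removing it would require stabilizing messages that contain entire receding chains. The proof also gives no inference algorithm. Both questions remain open.

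## References

*A note on dangerous digraphs without finitary Yablo minors* (2026). arXiv:2612.14981.

Balke, A., & Pearl, J. (1994). Probabilistic evaluation of counterfactual queries. *Proc. 12th AAAI*.

Beringer, T., & Schindler, T. (2017). A graph-theoretic analysis of the semantic paradoxes. *Bulletin of Symbolic Logic, 23*.

Dyrkolbotn, S., & Walicki, M. (2026). Parity-safe digraphs with countably many ends are kernel-perfect. arXiv:2611.29786.

Jaeger, M. (1998). Reasoning about infinite random structures with relational Bayesian networks. *Proc. 6th KR*.

Kechris, A. S. (1995). *Classical descriptive set theory*. Springer.

Kersting, K., & De Raedt, L. (2001). Bayesian logic programs. arXiv:cs/0111058.

Milch, B., Marthi, B., Russell, S., Sontag, D., Ong, D. L., & Kolobov, A. (2004). *BLOG: Probabilistic models with unknown objects*. Report, UC Berkeley.

Milch, B., Marthi, B., Sontag, D., Russell, S., Ong, D. L., & Kolobov, A. (2005). Approximate inference for infinite contingent Bayesian networks. *Proc. 10th AISTATS*.

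Pfeffer, A., & Koller, D. (2000). Semantics and inference for recursive probability models. *Proc. 17th AAAI*.

Rabern, L., Rabern, B., & Macauley, M. (2013). Dangerous reference graphs and semantic paradoxes. *J. Philosophical Logic, 42*, 727–765.

Robertson, N., Seymour, P. D., & Thomas, R. (1992). Excluding subdivisions of infinite cliques. *Trans. AMS, 332*.

Rose, D. J., Tarjan, R. E., & Lueker, G. S. (1976). Algorithmic aspects of vertex elimination on graphs. *SIAM J. Computing, 5*.

Singla, P., & Domingos, P. (2007). Markov logic in infinite domains. *Proc. 23rd UAI*.

Walicki, M. (2019). Kernels of digraphs with finitely many ends. *Discrete Mathematics, 342*.

Wu, Y., Srivastava, S., Hay, N., Du, S., & Russell, S. (2018). Discrete-continuous mixtures in probabilistic programming: Generalized semantics and inference algorithms. *Proc. 35th ICML*.

Yablo, S. (1993). Paradox without self-reference. *Analysis, 53*, 251–252.
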